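# Orbital Markov Chains Beyond the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen Niepert's rapid mixing theorem for the orbital insert/delete chain in two ways. First, on arbitrary graphs we replace its path coupling condition by a weaker spectral condition, which also subsumes the least-eigenvalue criterion of Chen, Chen, Chen, Yin, and Zhang. Second, we show that a single automorphism can carry the chain through a phase transition. Consider a $\Delta$-regular bipartite graph whose second singular value $\sigma$ is a small fraction of $\Delta$, and a group that exchanges its two sides. We prove rapid mixing from every initial state for all fugacities $\lambda\le(1-\delta)/\sigma$, including the critical ones. Earlier bounds for this chain end near $e/\Delta$. Our relaxation time bound $O(n^{3/2})$ is attained on every such graph, and the range of fugacities is optimal up to a factor $O(\ln(\Delta/\sigma))$.

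## 1 Introduction

An orbital Markov chain alternates the steps of a given chain with random symmetries of the model. Niepert [20] introduced these chains and analyzed the orbital version of the insert/delete chain for independent sets. His Theorem 4.6 gives rapid mixing on graphs of maximum degree $\Delta$ if
$$\rho\le 1/2\qquad\text{or}\qquad\lambda\le 1/((2\rho-1)\Delta-1),$$
where $\rho$ measures how often moving one element of an independent set along an edge changes its orbit. The plain chain has since been shown to mix rapidly up to the uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$ [1, 6, 5]. Above this threshold it can be trapped on one side of a bipartite graph [18]. Symmetries ought to help in exactly this situation. However, large connected bipartite graphs of bounded degree have $\rho=1$ for every group, so the theorem certifies no gain.

We first give a condition for all graphs that contains Niepert's theorem and the spectral criterion of [4]. We then turn to the main result. On bipartite expanders, one automorphism exchanging the sides raises the range of rapid mixing from order $1/\Delta$ to order $1/\sigma$, which can be as large as order $1/\sqrt\Delta$.

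The proof has to exclude every bottleneck other than the one between the two symmetric phases. This is delicate near $\lambda=e/\Delta$, where an arbitrarily small ripple in the free energy per vertex could create an exponentially deep trap. Our main technical step approximates the equation of state, with error $O(n^{-3/4})$, by a function whose first three derivatives we control. It requires no assumption on girth.

## 2 Background and Related Work

We fix notation for groups and Markov chains and then review the closest results.

### 2.1 Group Theory

Let $G=(V,E)$ be a graph with $n$ vertices and adjacency matrix $A$, and let $\mathfrak G$ be a group of automorphisms of $G$. The group acts on the family $\mathcal I(G)$ of independent sets. We write $X^{\mathfrak G}$ for the orbit of $X$ and call a function *invariant* if it is constant on orbits.

We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ by $X+v$ and $X-v$. Let $F(X)$ be the set of $v\notin X$ with $X+v\in\mathcal I(G)$. For such $v$ put $\nabla_vf(X)=f(X+v)-f(X)$.

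### 2.2 Finite Markov Chains

The target distribution on $\mathcal I(G)$ is $\pi_\lambda(X)\propto\lambda^{|X|}$. The *insert/delete* chain $P'$ picks a uniform vertex $v$. It deletes $v$ with probability $1/(1+\lambda)$ if $v\in X$, and inserts it with probability $\lambda/(1+\lambda)$ if $v\in F(X)$. The *orbital* chain $\mathcal M(\mathcal I(G))$ then applies a uniform element of $\mathfrak G$. Its transition matrix is $P=P'\Pi$, where $\Pi$ is the orthogonal projection onto invariant functions.

The matrix $P'$ is positive semidefinite and commutes with $\Pi$. Hence $P^k=P'^k\Pi$ for $k\ge1$, and the relaxation time (inverse spectral gap) of $P$ is
$$\tau_{\rm rel}=(1+\lambda)\,n\,\max_f\frac{\operatorname{Var}_{\pi_\lambda}f}{\mathcal E_{\pi_\lambda}(f)},\qquad \mathcal E_\nu(f)=\mathbf E_\nu\sum_{v\in X}(f(X)-f(X-v))^2,\tag{1}$$
where $f$ ranges over nonconstant invariant functions (see also [2]). The worst-case mixing time satisfies $\tau(\varepsilon)\le\lceil\tau_{\rm rel}\ln(1/(\varepsilon\min\pi_\lambda))\rceil$ [17]. For fixed $\lambda$ this is $O(\tau_{\rm rel}\cdot(n+\ln\varepsilon^{-1}))$.

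### 2.3 Symmetries and Sampling

The orbital chain inherits all upper bounds for the plain chain. Besides the uniqueness range, these include the range $\lambda(-\lambda_{\min}(A)-1)<1$ of Chen, Chen, Chen, Yin, and Zhang [4]. Göbel et al. [13] reproved that result by the Bochner method of [3, 16], which we also use. On regular bipartite graphs the criterion gives only $\lambda<1/(\Delta-1)$. Slow mixing and long-range order on such graphs are studied in [11, 18, 14].

Following work on random graphs [15], Narang and Perkins [19] gave a sampling algorithm for regular bipartite graphs with $\lambda\le(1-\delta)/\sigma$. They write $\pi_\lambda$ as a mixture of quadratically tilted distributions, prove rapid mixing for each, and estimate the mixture weights by annealing. We use a continuous form of their decomposition. Their algorithm does not need to know the shape of the weights, whereas that shape decides whether the orbital chain mixes.

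Dynamics modulo a symmetry were analyzed for the Curie–Weiss model by Ding, Lubetzky, and Peres [9], and group averaging is studied in [8, 7]. Bandeira, Chen, and Rödder [2] reduce the spectral gap of an orbital chain to a symmetric Poincaré inequality for a noisy observable. They apply this to mean-field models and $\mathbb Z_2$ synchronization, and our Lemma B.1 is an instance of their reduction. Geisler, Kang, Sarantis, and Wdowinski [12] propose a side-exchanging move for sampling on bipartite expanders. We know of no earlier worst-case polynomial bound for the orbital chain on bounded-degree bipartite expanders in the two-phase regime.

## 3 Symmetries of Independent Sets

For $X\in\mathcal I(G)$, call $v,w\in F(X)$ *equivalent* if $X+v\in(X+w)^{\mathfrak G}$. Niepert's $\rho$ is the fraction of the neighbors of $v$ in $F(X)$ that are not equivalent to $v$. Path coupling requires contraction for every pair $(X,X+v)$, so we take $\rho$ to be the maximum of this fraction over $X$ and $v$.

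Call $x\in\mathbb R^{F(X)}$ *symmetric* if it is constant on equivalence classes. Let $\theta$ be the least real number such that $x^{\mathsf T}Ax\ge-\theta|x|^2$ for all $X$ and all symmetric $x\in\mathbb R^{F(X)}$.

**Theorem 3.1.** *Let $G$ have maximum degree $\Delta$ and let $\mathfrak G$ be any group of automorphisms of $G$.*

*(a) We have $\theta\le\max\{0,(2\rho-1)\Delta\}$ and $\theta\le-\lambda_{\min}(A)$.*

*(b) If $\lambda(\theta-1)\le1$, then $\mathcal M(\mathcal I(G))$ is rapidly mixing, with*
$$\tau_{\rm rel}\le(1+\lambda)\,n\,\min\Big\{\frac1{1-\lambda(\theta-1)},\ e(n+1)\Big\}.$$

The proof is in Appendix A. By (a), the theorem covers the fugacities of both [20] and [4]. It can cover many more.

**Example 3.2.** Let $G$ be the disjoint union of $K_{\Delta,\Delta}$ and a $\Delta$-regular graph with least eigenvalue at least $-2\sqrt\Delta$. Let $\mathfrak G=\mathsf{Aut}(K_{\Delta,\Delta})$. Then $\rho=1$ and $\lambda_{\min}(A)=-\Delta$, so both earlier criteria end at $1/(\Delta-1)$. The vertices of $F(X)$ in $K_{\Delta,\Delta}$ are either all equivalent or span no edge. Hence $\theta\le2\sqrt\Delta$, and the theorem applies up to $1/(2\sqrt\Delta-1)$.

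## 4 Orbital Markov Chains on Bipartite Graphs

Theorem 3.1 uses symmetries between nearby states. We now use a symmetry between distant ones. Let $G$ be $\Delta$-regular and bipartite with sides $L$ and $R$, and let $\sigma$ be the second largest singular value of its biadjacency matrix. A *swap* is an automorphism that exchanges $L$ and $R$.

### 4.1 Mixing Time

The following is our main result. It is proved in Appendices B and C.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is a $\gamma>0$ with the following property. Let $G$ be a $\Delta$-regular bipartite graph with $\sigma\le\gamma\Delta$ and $n\ge n_0(\delta,\Delta)$. Let $\mathfrak G$ contain a swap, and let*
$$0<\lambda\le(1-\delta)/\sigma.$$
*Then, with constants depending only on $\delta$ and $\Delta$:*

*(a) $\mathcal M(\mathcal I(G))$ is rapidly mixing, with $\tau_{\rm rel}=O(n^{3/2})$;*

*(b) if $|\lambda\Delta-e|\ge\delta$, then $\tau_{\rm rel}=O(n)$;*

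*(c) for some $\lambda$ with $|\lambda\Delta-e|<\delta$ we have $\tau_{\rm rel}=\Omega(n^{3/2})$;*

*(d) if $\lambda\Delta\ge e+\delta$ and $\mathfrak G$ is replaced by any group without a swap, then $\tau_{\rm rel}=e^{\Omega(n)}$.*

Statement (d) is a bottleneck estimate of the familiar kind [11, 18]. We record it because it falls out of the proof and shows that the swap is responsible for (a) and (b).

At the cost of a constant factor in $\lambda$, the assumption $\sigma\le\gamma\Delta$ can be dropped.

**Corollary 4.2.** *There is an absolute constant $c_0>0$ such that, for fixed $\Delta$, the chain $\mathcal M(\mathcal I(G))$ is rapidly mixing whenever $G$ is $\Delta$-regular and bipartite, $\mathfrak G$ contains a swap, and $\lambda\le c_0/\sigma$.*

To see this, take $\delta=1/2$ and $c_0=\min\{1/2,\gamma\}$. If $\sigma\le\gamma\Delta$, apply Theorem 4.1. Otherwise $\lambda<1/\Delta$ and Theorem 3.1 applies.

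### 4.2 Limits of Symmetry

No choice of group extends Theorem 4.1 by more than a logarithmic factor. Below, $\times$ is the tensor product of graphs. The proof is in Appendix D.

**Theorem 4.3.** *Fix integers $r\ge200$ and $k\ge4r^2$. Let $Y$ be a $k$-regular graph in which all eigenvalues but one lie in $[-2\sqrt k,2\sqrt k]$. Then $G=K_2\times K_{r+1}\times Y$ has a swap, degree $\Delta=rk$, and $\sigma=k$. If*
$$100\ln(\Delta/\sigma)/\sigma\le\lambda\le1,$$
*then $\tau(1/4)=e^{\Omega(n)}$ for every group $\mathfrak G$.*

## 5 Examples

By Friedman's theorem [10], a random $k$-regular graph satisfies the hypothesis on $Y$ with probability tending to one. The graphs of Theorem 4.3 therefore exist with arbitrarily many vertices and arbitrarily small $\sigma/\Delta$.

Such a $Y$ of large degree $\Delta$ also gives an instance of Theorem 4.1. The double cover $K_2\times Y$ has $\sigma\le2\sqrt\Delta$ and a swap of order two, even if $Y$ has no symmetry. The orbital step is then a single coin flip. The guarantees for this chain compare as follows.

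| Result | Range of rapid mixing |
|---|---|
| Path coupling [20] | $\lambda\le1/(\Delta-1)$ |
| Least eigenvalue [4] | $\lambda<1/(\Delta-1)$ |
| Uniqueness [1, 6, 5] | $\lambda\le\lambda_c(\Delta)\sim e/\Delta$ |
| Theorem 4.1 | $\lambda\le(1-\delta)/(2\sqrt\Delta)$ |

For the first row, note that $\big||X\cap L|-|X\cap R|\big|$ is invariant on a connected bipartite graph. If $|X|=1$, adjacent vertices of $F(X)$ are therefore never equivalent, and $\rho=1$.

## 6 Discussion

A small group can give an exponential speedup when it identifies the phases of the model and the phases have no internal traps. Theorem 4.1 verifies both properties from the spectrum. Its constants depend on $\Delta$, and we have not optimized $\gamma$. It remains open to close the logarithmic gap between Theorems 4.1 and 4.3, and to reduce the factor $n$ lost in passing from relaxation time to mixing time.

## A Proof of Theorem 3.1

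We need a two-sided form of the Bochner identity of [3, 16, 13]. Let $\nu$ be a positive distribution on $\mathcal I(G)$. Put $r_v(X)=\nu(X+v)/\nu(X)$ for $v\in F(X)$ and $r_v(X)=0$ otherwise, so that $\mathcal E_\nu(f)=\mathbf E_\nu\sum_vr_v(\nabla_vf)^2$. For a function $f$, vertices $u,v\in F(X)$, and $x\in\mathbb R^{F(X)}$, define
$$M_{uv}(X)=\frac{\mathbf 1_{u=v}}{r_v(X)}+1-\frac{r_v(X+u)}{r_v(X)},\qquad Q_X(x)=2x^{\mathsf T}\nabla f(X)-x^{\mathsf T}M(X)x.$$

**Lemma A.1.** *(i) There are vectors $x(X)$ with $\operatorname{Var}_\nu f\le\mathbf E_\nu Q_X(x(X))$. If $\nu$ and $f$ are invariant, they can be chosen symmetric.*

*(ii) If $g\in\mathbb R^V$ is fixed and $x_v(X)=r_v(X)g_v$, then $\operatorname{Var}_\nu f\ge\mathbf E_\nu Q_X(x(X))$.*

*Proof.* For arbitrary vectors $g(X)\in\mathbb R^{F(X)}$, put $x_v=r_vg_v$ and
$$\operatorname{div}g(X)=\sum_{v\in X}g_v(X-v)-\sum_{v\in F(X)}x_v(X).$$
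Substituting $X+v$ for $X$ in the first sum gives $\mathbf E[h\operatorname{div}g]=\mathbf E[x^{\mathsf T}\nabla h]$ for every $h$. Direct expansion gives
$$\nabla_u\operatorname{div}g(X)=(Mx)_u+\sum_{v\in X}\nabla_ug_v(X-v)-\sum_{v\in F(X+u)}r_v(X+u)\nabla_ug_v(X).$$
Take $h=\operatorname{div}g$ and make the same substitution in the middle sum. Since $r_v(X)r_u(X+v)=r_u(X)r_v(X+u)$, we obtain
$$\mathbf E(\operatorname{div}g)^2=\mathbf E\,x^{\mathsf T}Mx+\mathbf E\sum_{u,v}r_u(X)r_v(X+u)\,\nabla_ug_v\,\nabla_vg_u.$$
Moreover, $\operatorname{Var}f\ge2\mathbf E[f\operatorname{div}g]-\mathbf E(\operatorname{div}g)^2$, with equality if $\operatorname{div}g=f-\mathbf Ef$. For fixed $g$ the double sum vanishes, which proves (ii).

The operator $\operatorname{div}\nabla$ is self-adjoint and its kernel consists of the constants. So we can solve $\operatorname{div}\nabla\varphi=f-\mathbf Ef$. For $g=\nabla\varphi$ the double sum is a sum of squares, which proves (i). In the invariant case, averaging $\varphi$ over $\mathfrak G$ makes $x$ symmetric. $\square$

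We first prove (a). The second bound is immediate. For the first, suppose $v$ has $d_v$ neighbors in $F(X)$, of which $d'_v\le\rho d_v$ are not equivalent to $v$. For symmetric $x$ we have $2x_vx_w=x_v^2+x_w^2$ on equivalent pairs, and $2x_vx_w\ge-x_v^2-x_w^2$ on all others. Hence $x^{\mathsf T}Ax\ge\sum_v(d_v-2d_v')x_v^2$, which gives the bound.

For (b), take $\nu=\pi_\lambda$. Then $M=(1+1/\lambda)I+A$ on $F(X)$. If $\lambda(\theta-1)<1$, every symmetric $x$ satisfies $Q_X(x)\le\lambda|\nabla f|^2/(1-\lambda(\theta-1))$. Lemma A.1(i) and (1) give the first bound.

For the second, apply this variance estimate at $\lambda'=\lambda n/(n+1)$, where $1-\lambda'(\theta-1)\ge1/(n+1)$. The ratio $\pi_\lambda/\pi_{\lambda'}$ varies by a factor of at most $e$, so the quotient in (1) changes by at most that factor. $\square$

## B Proof of Theorem 4.1

Decreasing $\delta$ strengthens the theorem, so we take $\delta$ small and then $\gamma$ small in terms of $\delta$. The positive constants $c,C$ and those in $O,\Omega,\Theta$ depend only on $\delta$ and $\Delta$. The symbol $\lesssim$ hides an *absolute* constant. Throughout, $n$ is large.

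Put $p=2\Delta/n$ and $\eta=\lambda\sigma$. If $B$ is the biadjacency matrix and $J$ the all-ones matrix, then $\|B-pJ\|=\sigma$. The trace of $BB^{\mathsf T}$ gives $\sigma^2\ge\Delta/2$. Hence
$$\lambda\le2\gamma,\qquad1/\Delta\le2\gamma^2,\qquad\lambda\le\eta\le1-\delta.$$
Theorem 3.1 handles $\lambda<1/\Delta$, so assume $\lambda\ge1/\Delta$. Since $\sigma<\Delta$, the graph is connected, and each automorphism preserves or exchanges the sides.

### B.1 Reduction to One Dimension

Let $s_v=1$ on $L$ and $s_v=-1$ on $R$, and let $m(X)=\sum_{v\in X}s_v$. Draw $X$ from $\pi_\lambda$, and let $Z$ be $pm(X)$ plus an independent centered Gaussian of variance $p$. Given $Z=z$, the law of $X$ is
$$\nu_z(X)\propto\lambda^{|X|}e^{zm-pm^2/2}.$$
We write $\mathbf E_z$ and $\operatorname{Var}_z$ for this law. Its rates are $r_v=\lambda e^{s_v(z-pm)-p/2}$ on $F=F(X)$. Therefore
$$r_v(X+u)/r_v(X)=e^{-ps_us_v}(1-A_{uv}-\mathbf 1_{u=v}).$$
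Expanding the exponential gives, on $F$ and with the error in operator norm,
$$M=\operatorname{diag}(1/r_v)+I+A+pss^{\mathsf T}+O(1/n).\tag{2}$$

Let $x_L,x_R$ be the two parts of a vector $x$, with coordinate sums $\Sigma_L,\Sigma_R$. As in [19], the product of a left rate and a right rate is at most $\lambda^2$, so
$$x^{\mathsf T}(A+pss^{\mathsf T})x=p\Sigma_L^2+p\Sigma_R^2+2x_L^{\mathsf T}(B-pJ)x_R\ge-\eta\sum_vx_v^2/r_v.$$
Thus $M\succeq\delta\operatorname{diag}(1/r_v)$, and Lemma A.1(i) gives, for all $z$ and $f$,
$$\operatorname{Var}_zf\le\delta^{-1}\mathcal E_{\nu_z}(f).\tag{3}$$
In particular, a function that changes by $O(1/n)$ when a vertex is added has variance $O(1/n)$.

Let $\mu$ be the density of $Z$, and define
$$a=p\,\mathbf E_z|X\cap L|,\qquad b=p\,\mathbf E_z|X\cap R|,\qquad t(z)=z-a+b.$$
Differentiation gives
$$(\ln\mu)'=-t/p,\qquad t'=1-p\operatorname{Var}_zm.\tag{4}$$
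A swap maps $\nu_z$ to $\nu_{-z}$. Hence $\mu$ is even, $t$ is odd, and $a(-z)=b(z)$. Since $a-b$ increases with $z$, we have $a\ge b$ for $z\ge0$. Also $t(z)\ge z-\Delta$.

Call $t$ *$\ell$-confining* if there is a $z_*\ge0$ such that, on $[0,\infty)$, the function $\operatorname{sgn}(z-z_*)t(z)$ is at least $-C/(n\ell)$ everywhere and at least $1/(n\ell)$ outside a set of measure $C\ell$.

**Lemma B.1.** *If $t$ is $\ell$-confining, then $\tau_{\rm rel}=O(n+n^2\ell^2)$.*

*Proof.* By (4), for $z\ge0$ and $y$ between $z_*$ and $z$,
$$\mu(z)\le C\mu(y)e^{-c|z-y|/\ell}.\tag{5}$$
Let $f$ be invariant. Then $h(z)=\mathbf E_zf$ is even. For $z\ge0$, inequality (5) gives
$$\sqrt{\mu(z)}\,|h(z)-h(z_*)|\le C\int_0^\infty e^{-c|z-y|/(2\ell)}\sqrt{\mu(y)}\,|h'(y)|\,dy.$$
Young's convolution inequality yields $\operatorname{Var}h(Z)\le C\ell^2\,\mathbf Eh'(Z)^2$. By (3) applied to $m$, we have $h'(z)^2=\operatorname{Cov}_z(f,m)^2\le(n/\delta)\operatorname{Var}_zf$. The law of total variance, (3), and the linearity of $\mathcal E_\nu$ in $\nu$ now give
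$$\operatorname{Var}_{\pi_\lambda}f\le C(1+n\ell^2)\mathcal E_{\pi_\lambda}(f).$$
The lemma follows from (1). $\square$

### B.2 Points of Small Drift

Fix a small $t_0=t_0(\delta,\Delta)\le\gamma$ and call $z\ge0$ *flat* if $|t(z)|\le t_0$. In this subsection, $o(1)$ tends to zero as $t_0\to0$ and $n\to\infty$, uniformly in $G$, $\lambda$, and flat $z$.

At a flat point all rates on $F$ are $\Theta(1)$. Each vertex is therefore occupied with probability $\Omega(1)$, and $a,b=\Theta(1)$. We have $z-pm=t-p(m-\mathbf E_zm)$ and $\mathbf E_z|X\cap L|=\mathbf E_z\sum_{v\in L}r_v$. By (3), with probability $1-o(1)$,
$$r_v=\lambda+o(1)\text{ on }F,\qquad\lambda p|F\cap L|=a+o(1),\qquad\lambda p|F\cap R|=b+o(1).\tag{6}$$

**Lemma B.2.** *At a flat point, $\sqrt{ab}\le1-\eta$ implies $t'\ge c$, and $\sqrt{ab}\ge1+3\eta$ implies $t'\le-c$.*

*Proof.* We apply Lemma A.1 to $f=m$, for which $\nabla f=s$. Let $M_0=M-pss^{\mathsf T}$. On the event (6), equation (2) gives
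$$x^{\mathsf T}M_0x=(\lambda^{-1}+1+o(1))|x|^2+2p\Sigma_L\Sigma_R+2x_L^{\mathsf T}(B-pJ)x_R.$$
The last two terms together have absolute value at most $((\sqrt{ab}+\eta)/\lambda+o(1))|x|^2$.

In the first case, therefore, $x^{\mathsf T}M_0x\ge|x|^2/2\ge(s^{\mathsf T}x)^2/(2n)$. Hence $Q_X(x)\le1/(p+1/(2n))$ for every $x$. Outside (6) we still have $Q_X(x)\le Cn$, because $M\succeq\delta\operatorname{diag}(1/r_v)$. So $p\operatorname{Var}_zm\le4\Delta/(4\Delta+1)+o(1)$.

In the second case let $\alpha=1/(\sqrt a+\sqrt b)$. Use Lemma A.1(ii) with $g=\alpha/\sqrt a$ on $L$ and $g=-\alpha/\sqrt b$ on $R$. On (6), up to $o(1)$,
$$p\Sigma_L=\alpha\sqrt a,\qquad p\Sigma_R=-\alpha\sqrt b,\qquad p|x_L|^2=p|x_R|^2=\lambda\alpha^2.$$
Hence $pQ_X(x)\ge1+2\alpha^2(\sqrt{ab}-1-\lambda-\eta)-o(1)$. Outside (6) we have $|Q_X(x)|=O(n)$. So $p\operatorname{Var}_zm\ge1+2\alpha^2\eta-o(1)$. Both claims follow from (4). $\square$

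Let $U_L\subseteq L$ and $U_R\subseteq R$ consist of the vertices with no neighbor in $X$. Put $\phi_L=2\mathbf E_z|U_L|/n$, $\phi_R=2\mathbf E_z|U_R|/n$, and $\Lambda=\Delta\lambda/(1+\lambda)$.

**Lemma B.3.** *At a flat point, $a=\Lambda\phi_L+o(1)$, $b=\Lambda\phi_R+o(1)$, and*
$$\ln(\Lambda/a)=(1+\epsilon_1)b,\qquad\ln(\Lambda/b)=(1+\epsilon_2)a,\qquad|\epsilon_i|\le2\lambda+\eta/\sqrt{\max\{1,a\}}.$$

*Proof.* Since $z-pm=o(1)$ in probability, the conditional law of $X$ on at most $\Delta$ vertices, given the rest, is on average within $o(1)$ of the corresponding conditional law of $\pi_\lambda$. For single vertices this gives the first two claims.

Now let $u\in L$ be uniform, $\zeta=|N(u)\cap U_R|$, and $\beta=\ln(1+\lambda)$. Then $\mathbf E\zeta=\Delta\phi_R$. Conditioning on $X\setminus N(u)$ gives $\phi_L=\mathbf Ee^{-\beta\zeta}+o(1)$ and
$$\mathbf E\zeta e^{-\beta\zeta}=\tfrac2n\,\mathbf E\,\mathbf 1_{U_L}^{\mathsf T}B\mathbf 1_{U_R}+o(1)\ge\Delta\phi_L\phi_R(1-\xi)-o(1),$$
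where
$$\xi=\frac\sigma\Delta\sqrt{\frac{(1-\phi_L)(1-\phi_R)}{\phi_L\phi_R}}.$$
For the inequality, split each indicator vector into its constant part and the orthogonal part, and use that $|U_L|/n$ and $|U_R|/n$ concentrate by (3).

The function $y\mapsto-\ln\mathbf Ee^{-y\zeta}$ is concave and vanishes at zero. Comparing it with its tangents at $0$ and $\beta$ gives
$$(1-\xi)\beta\Delta\phi_R-o(1)\le-\ln\phi_L\le\beta\Delta\phi_R+o(1).$$
The same holds with $L$ and $R$ exchanged. The upper bounds show that $(1-\phi_L)/\phi_R$ and $(1-\phi_R)/\phi_L$ are at most $\lambda\Delta+o(1)$. The latter is also at most $1/\phi_L\le\lambda\Delta/a+o(1)$. Thus $\xi\le\eta/\sqrt{\max\{1,a\}}+o(1)$.

Finally, $\Lambda\le\beta\Delta\le(1+\lambda)\Lambda$. The spare $\lambda\ge1/\Delta$ in the bound on $\epsilon_i$ absorbs the $o(1)$ terms. $\square$

**Lemma B.4.** *(i) If $|\lambda\Delta-e|\ge\delta$, there is a $z_1\ge0$ such that $t'\le-c$ at flat points $z<z_1$ and $t'\ge c$ at flat points $z\ge z_1$. If $\lambda\Delta\ge e+\delta$, then $z_1>0$.*

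*(ii) If $|\lambda\Delta-e|\le\delta$, then $a,b\in[0.99,1.01]$ at all flat points.*

*Proof.* First let $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is large in terms of $\delta$. Lemma B.3 gives $\ln\Lambda\le\ln a+3b\le4a$, and therefore $|\epsilon_i|\le0.1$. There are two cases.

- If $a\le\sqrt\Lambda$, then $a\ge b\ge(\ln\Lambda)/2.2\ge4$. Also $0.9a\le\ln\Lambda$, so $z\le2\ln\Lambda$.
- If $a>\sqrt\Lambda$, then $ab\le a^3e^{-0.9a}\le\delta^2$ and $z\ge\sqrt\Lambda-2$.

Lemma B.2 now gives (i).

Next let $\Lambda\le\Lambda_0$. Then $\eta\le2\Lambda_0\gamma$, so $\eta$, $\epsilon_i$, and $\lambda\Delta-\Lambda$ all tend to zero with $\gamma$. By compactness, for small $\gamma$ the triple $(\Lambda,a,b)$ is as close as we wish to a solution of
$$a=\Lambda e^{-b},\qquad b=\Lambda e^{-a},\qquad a\ge b.$$
The solution with $a=b$ has $ab<1$ for $\Lambda<e$ and $ab>1$ for $\Lambda>e$. A solution with $a-b=2y>0$ has $a/b=e^{2y}$, and hence
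$$a=\frac{ye^y}{\sinh y},\qquad b=\frac{ye^{-y}}{\sinh y},\qquad\ln\Lambda=\ln\frac y{\sinh y}+y\coth y.$$
The last expression tends to $1$ as $y\to0$ and has derivative $1/y-y/\sinh^2y>0$. Such a solution therefore exists only for $\Lambda>e$, and it has $ab<1$.

For $\Lambda\le\Lambda_0$ bounded away from $e$, these strict inequalities hold uniformly and $y$ is bounded away from zero. Since $z=a-b+t$, Lemma B.2 gives (i). As $\Lambda\to e$, all solutions tend to $a=b=1$, which gives (ii). $\square$

We can now prove (b). On each component of the flat set, $t$ is strictly monotone with $|t'|\ge c$. Each component contains a zero of $t$, because it either contains $z=0$ or runs between the values $-t_0$ and $t_0$. Consecutive zeros have slopes of opposite signs. By Lemma B.4(i), there are thus at most two zeros in $[0,\infty)$, one of which is $0$.

Let $z_*$ be the largest zero. Since $t\to\infty$, we have $\operatorname{sgn}(z-z_*)t(z)\ge0$ for $z\ge0$. The set where $|t|<n^{-1/2}$ has measure $O(n^{-1/2})$. So $t$ is $n^{-1/2}$-confining, and Lemma B.1 gives (b).

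For (d) we have $t'(0)<0$, so $t$ reaches $-t_0$ in $(0,z_*)$. Since $|t'|=O(1)$, it follows that $\int_0^{z_*}t\le-c$. By (4),
$$\pi_\lambda(m=0)\le\sqrt{2\pi p}\,\mu(0)\le e^{-\Omega(n)}\sqrt{2\pi p}\,\mu(z_*)\le e^{-\Omega(n)}.$$
For a group without a swap, $f=\operatorname{sgn}m$ is invariant. Its variance is $1-\pi_\lambda(m=0)$, and $\mathcal E_{\pi_\lambda}(f)\le(1+\lambda)n\,\pi_\lambda(m=0)$. Now (1) gives (d).

### B.3 The Critical Window

From now on $|\lambda\Delta-e|\le\delta$. Put $D=[1/2,3/2]^2$. Call $z\in[-1,1]$ *admissible* if $a,b\in[3/4,5/4]$ and $\phi_L,\phi_R\ge1/5$. The following lemma is proved in Appendix C.

**Lemma B.5.** *There is a function $\Phi$ on $D$, depending only on $G$, such that $\|\Phi(a,b)-e^{-a}\|_{C^3(D)}\lesssim\gamma^{1/4}$ and, at every admissible $z$,*
$$\phi_R=\Phi(a,b)+O(n^{-3/4}).$$

Let $z$ be admissible. Applying the lemma at $-z$ gives $\phi_L=\Phi(b,a)+O(n^{-3/4})$. The rate on $F\cap L$ is $\lambda e^te^{-p(m-\mathbf E_zm)-p/2}$, and $|F\cap L|=|U_L|-|X\cap L|$. By (3),
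$$a=p\,\mathbf E_z\sum_{v\in L}r_v=\lambda e^t(\Delta\phi_L-a)+O(1/n).$$
Put $l=\ln(\lambda\Delta)$ and $\Xi(a,b)=\ln a-\ln(\Phi(b,a)-a/\Delta)+a-b$. Taking logarithms, and doing the same on $R$, we obtain
$$\mathcal F(a,b):=(\Xi(a,b),\Xi(b,a))=(l+z,\,l-z)+O(n^{-3/4}).\tag{7}$$

In $C^3(D)$, the distance from $\mathcal F$ to $(a+\ln a,\,b+\ln b)$ is $\lesssim\gamma^{1/4}$. Let $\omega$ be the inverse of $a\mapsto a+\ln a$. For small $\gamma$, the map $\mathcal F$ is injective, its inverse is Lipschitz, and its image contains $[0.8,1.2]^2$. On this square the $C^3$ distance from $\mathcal F^{-1}$ to $(\omega,\omega)$ is $\lesssim\gamma^{1/4}$.

For $|z|\le0.1$ define
$$(\tilde a,\tilde b)=\mathcal F^{-1}(l+z,l-z),\qquad\tilde t(z)=z-\tilde a+\tilde b.$$
The function $\tilde t$ is odd. The point $z=0$ is admissible by Lemmas B.3 and B.4(ii). Since $\omega([0.8,1.2])\subseteq[0.9,1.11]$, at any admissible $z\in[0,0.1]$ equation (7) forces $a,b\in[0.89,1.12]$. Then $\phi_L,\phi_R>0.3$. By continuity all of $[0,0.1]$ is admissible, and on this interval
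$$t=\tilde t+O(n^{-3/4}).\tag{8}$$

We have $\omega'=\omega/(1+\omega)$ and, on $[0.8,1.2]$,
$$\omega'''=\omega(1-2\omega)/(1+\omega)^5\le-1/40.$$
Hence $z-\omega(l+z)+\omega(l-z)$ has third derivative at least $1/20$. For $l=1$ its slope at zero vanishes, so it is positive at $z=0.1$. For small $\delta$ and $\gamma$ we conclude that $\tilde t'''\ge1/30$ and $\tilde t(0.1)>0$.

The function $\chi(z)=\tilde t(z)/z=\int_0^1\tilde t'(yz)\,dy$ therefore satisfies $\chi'(z)\ge z/90$ on $[0,0.1]$. Let $z_*$ be its zero there, or $z_*=0$ if it has none. Then
$$\operatorname{sgn}(z-z_*)\,\tilde t(z)\ge z|z^2-z_*^2|/180\ge\min\{z,|z-z_*|\}^3/180.$$
By Lemma B.4(ii) there is no flat point $z\ge0.1$, so $t>t_0$ there. Together with (8), this shows that $t$ is $n^{-1/4}$-confining. Lemma B.1 completes the proof of (a).

It remains to prove (c). The slope $\tilde t'(0)$ is continuous in $\lambda$, and its distance from $1-2\omega'(l)$ is $\lesssim\gamma^{1/4}$. It therefore changes sign between $\lambda\Delta=e-\delta$ and $\lambda\Delta=e+\delta$. Choose $\lambda$ where it vanishes.

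Then $z_*=0$, and $t=O(n^{-3/4})$ on $[0,n^{-1/4}]$. By (4), $\mu=\Theta(\mu(0))$ on this interval, so $\mu(0)=O(n^{1/4})$. By (5), $\mu=O(n^{1/4})$ everywhere. Hence $\operatorname{Var}|Z|=\Omega(n^{-1/2})$. The Gaussian noise has variance $O(1/n)$, so $\operatorname{Var}_{\pi_\lambda}|m|=\Omega(n^{3/2})$. The function $|m|$ is invariant and $\mathcal E_{\pi_\lambda}(|m|)\le n$, so (1) gives (c). $\square$

## C Proof of Lemma B.5

We construct $\Phi$ from an auxiliary chain that resamples the two sides in turn while steering their expected sizes. Each round shrinks oscillations by a factor $\lesssim\gamma$ and enlarges derivatives by only an absolute factor. Interpolation then makes the limit smooth. We may assume $p\le\gamma^2$, and $\kappa$ denotes a sufficiently large absolute constant.

For a subset $T$ of one side, let $U(T)$ be the set of vertices of the other side with no neighbor in $T$. Put $\phi(T)=2|U(T)|/n$, and call $T$ *good* if $\phi(T)\ge1/8$. Fix a smooth $\psi:[0,1]\to[1,20]$ with $x\psi(x)\le1$, with equality for $x\ge1/10$.

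For $\alpha\in[1/2,3/2]$ define $P_\alpha g(T)=\mathbf Eg(S)$, where $S$ contains each vertex of $U(T)$ independently with probability
$$q=q(T)=\alpha\psi(\phi(T))/\Delta.$$
If $\phi(T)\ge1/10$, then $\mathbf E\,p|S|=\alpha$. For parameters $(a,b)\in D$, let $g_0=\phi$ on subsets of $L$, and put
$$g_{2i+1}=P_ag_{2i},\qquad g_{2i+2}=P_bg_{2i+1}.$$

**Step 1: derivatives.** Identify a function of subsets of one side with its multi-affine extension to $[0,1]^{n/2}$. For a smooth function on this cube, possibly depending on parameters, define
$$\|g\|_*=\sum_{k=0}^5\ \sum_{i_1,\dots,i_k}w_{i_1}\cdots w_{i_k}\sup|\partial_{i_1}\cdots\partial_{i_k}g|.$$
Vertex coordinates have weight $w_i=1/\Delta$ and parameters have weight $1$.

Replacing a smooth function by the multi-affine interpolant of its corner values does not increase this norm. Indeed, repeated vertex derivatives of the interpolant vanish, and every other derivative is an average of the same derivative of the original function.

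The function $\prod_{v\in N(u)}(1-x_v)$ has norm at most $6$, and so does its average $\phi$ over $u$. By the product and chain rules,
$$\Psi_u(x)=\frac{\alpha\psi(\phi(x))}\Delta\prod_{v\in N(u)}(1-x_v)$$
has norm $\lesssim1/\Delta$. Extend $\Psi$ by the identity on the parameters, so that $\|\Psi_i\|_*\lesssim w_i$ for every coordinate $i$.

At the corners of the cube, $P_\alpha g=g\circ\Psi$. A derivative of $g\circ\Psi$ is a sum, over partitions of the differentiations into blocks $I_1,\dots,I_j$, of the expressions
$$\sum_{i_1,\dots,i_j}\big((\partial_{i_1}\cdots\partial_{i_j}g)\circ\Psi\big)\,\partial_{I_1}\Psi_{i_1}\cdots\partial_{I_j}\Psi_{i_j}.$$
Summing with weights gives
$$\|P_\alpha g\|_*\lesssim\|g\|_*,\qquad\text{and hence}\qquad\|g_{2i}\|_*,\ \|g_{2i+1}\|_*\lesssim\kappa^i.\tag{9}$$

**Step 2: contraction.** Let $\Gamma g(S)=\sum_{u\notin S}(g(S+u)-g(S))^2$, where $u$ ranges over the side on which $g$ is defined. We claim that
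$$\Gamma P_\alpha g(T)\lesssim(\gamma^2+\mathbf 1_{T\text{ not good}})\,P_\alpha\Gamma g(T).\tag{10}$$

Fix $T$ and write $U=U(T)$. For $v\notin T$ write $q(T+v)=(1+\beta_v)q$, where $|\beta_v|\lesssim p$. For $u\in U$ put $K_{vu}=\beta_v-(1+\beta_v)A_{vu}$. The law of $S$ given $T+v$ has density
$$\xi_v=\prod_{u\in U}\Big(1+K_{vu}\frac{\mathbf 1_{u\in S}-q}{1-q}\Big)$$
with respect to its law given $T$. Thus $P_\alpha g(T+v)-P_\alpha g(T)=\operatorname{Cov}(g,\xi_v)$. Let $\mathcal C$ be the covariance matrix of the $\xi_v$. The Cauchy–Schwarz and Efron–Stein inequalities give
$$\Gamma P_\alpha g(T)\le\|\mathcal C\|\operatorname{Var}g(S)\le q\|\mathcal C\|\,P_\alpha\Gamma g(T).$$

With $w=q/(1-q)\lesssim1/\Delta$, we have $\mathcal C_{vv'}=\prod_u(1+wK_{vu}K_{v'u})-1$. Moreover,
$$w\sum_u|K_{vu}K_{v'u}|\lesssim(A^2)_{vv'}/\Delta+p\lesssim1.$$
The entries of $\mathcal C-wKK^{\mathsf T}$ therefore have absolute value $\lesssim((A^2)_{vv'}/\Delta+p)^2$. Since $\sum_{v'}(A^2)_{vv'}^2=|A\mathbf 1_{N(v)}|^2\le\sigma^2\Delta+p\Delta^3$, row sums give $q\|\mathcal C-wKK^{\mathsf T}\|\lesssim\gamma^2$.

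We always have $\|K\|\lesssim\Delta$. If $T$ is good, then $\mathbf E|S|$ is the same for $T$ and $T+v$, so each row of $K$ sums to zero. Then $K$ is unchanged by projecting its rows orthogonally to the constants. This projection also removes the difference between $B$ and $B-pJ$, so $\|K\|\le2\sigma$. This proves (10).

From any $T$, Jensen's inequality gives
$$\mathbf E\phi(S)\ge(1-q)^{\Delta\phi(T)}\ge e^{-\alpha/(1-q)}\ge1/5.$$
Since $\Gamma\phi\le\Delta p$, we also have $\operatorname{Var}\phi(S)\le q\Delta p\lesssim p$. So $S$ fails to be good with probability $\lesssim p$. Applying (10) twice gives $\sup\Gamma g_{j+2}\lesssim\gamma^2\sup\Gamma g_j$. Hence
$$\sup\Gamma g_{2i},\ \sup\Gamma g_{2i+1}\lesssim(\kappa\gamma)^{2i}\Delta p.\tag{11}$$

**Step 3: the function $\Phi$.** On $[0,1/2]^{n/2}$, the gradient of a multi-affine $g$ has squared length at most $2\sup\Gamma g$. We have $g_{2i+1}(T)=g_{2i}(q\mathbf 1_{U(T)})$ and $|q\mathbf 1_{U(T)}|^2\lesssim1/(\Delta p)$. Comparing with $g_{2i}(0)$ and using (11), we see that the values of $g_{2i+1}$ span an interval of length $\lesssim(\kappa\gamma)^i$.

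For fixed $(a,b)$ these intervals are nested, since $P_\alpha$ averages. They shrink to a point $\Phi(a,b)$, and
$$\sup_T|g_{2i+1}(T)-\Phi|\lesssim(\kappa\gamma)^i.\tag{12}$$

As a function on $D$, the difference $d_i=g_{2i+3}(\emptyset)-g_{2i+1}(\emptyset)$ satisfies $\|d_i\|_{C^0}\lesssim(\kappa\gamma)^i$ by (12) and $\|d_i\|_{C^5}\lesssim\kappa^i$ by (9). The standard interpolation inequality
$$\|d\|_{C^{k-1}(D)}\lesssim\|d\|_{C^0(D)}^{1/k}\|d\|_{C^k(D)}^{1-1/k}\qquad(k=4,5)$$
gives $\|d_i\|_{C^4}\lesssim(\kappa\gamma^{1/5})^i$. Summing, we obtain $\|\Phi\|_{C^4}\lesssim1$.

Let $T\subseteq R$ be good, let $v\in R$ be uniform, and put $\zeta=|N(v)\cap U(T)|$. Then $g_1(T)=\mathbf E(1-q)^\zeta$, where $q\zeta$ has mean $a$ and variance at most $q^2\sigma^2\lesssim\gamma^2$. Hence $|g_1(T)-e^{-a}|\lesssim\gamma$. One step of the auxiliary chain produces a good set except with probability $\lesssim p$, so $|g_2-e^{-a}|\lesssim\gamma$ everywhere. The same bound follows for $\Phi$. Interpolating again gives $\|\Phi-e^{-a}\|_{C^3}\lesssim\gamma^{1/4}$.

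**Step 4: comparison with $\nu_z$.** Let $z$ be admissible and freeze the parameters at $a=a(z)$, $b=b(z)$. Draw $X$ from $\nu_z$ and put $S=X\cap L$, $T=X\cap R$. For $g=g_{2i}$ we claim that
$$\mathbf E_zg(S)-\mathbf E_zP_ag(T)=O(\kappa^in^{-5/6}).\tag{13}$$

Put $H(\alpha)=P_\alpha g(T)$ and $\hat\alpha=p|S|$. By (9), $H$ and its first three derivatives are $O(\kappa^i)$. By (3), $\hat\alpha$ has mean $a$ and variance $O(1/n)$. Also by (3), except with probability $O(1/n)$, the set $T$ is good and $\hat\alpha\in[1/2,3/2]$.

Let $\bar g(k)$ be the average of $g$ over the $k$-subsets of $U(T)$. Then $\mathbf E_z[g(S)\mid T,|S|]=\bar g(|S|)$. A second difference of $\bar g$ is an average of $\partial_u\partial_{u'}g$, with $u\ne u'$ uniform in $U(T)$. For good $T$ its absolute value is thus at most
$$\frac{\Delta^2\|g\|_*}{|U(T)|(|U(T)|-1)}=O(\kappa^i/n^2).$$
Off the exceptional event, $H(\hat\alpha)$ is the mean of $\bar g$ at a binomial variable with mean $|S|$ and variance at most $n$. So $\bar g(|S|)=H(\hat\alpha)+O(\kappa^i/n)$. Taylor expansion at $a$ yields
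$$\mathbf E_zg(S)=\mathbf E_zH(a)+\operatorname{Cov}_z(\hat\alpha,H'(a))+O(\kappa^i/n).$$

The rates of $\nu_z$ are $O(1)$. By (3), (10), and (11), $H(\alpha)$ therefore has standard deviation $O(n^{-1/2})$ for each fixed $\alpha$. With $y=n^{-1/6}$,
$$H'(a)=\frac{H(a+y)-H(a-y)}{2y}+O(\kappa^iy^2).$$
Hence $H'(a)$ has standard deviation $O(\kappa^in^{-1/3})$, and (13) follows by Cauchy–Schwarz. The same argument applies to $g_{2i+1}$ with the sides exchanged.

Finally, $\phi_R=\mathbf E_zg_0(S)$. Telescoping (13) and using (12), we get
$$|\phi_R-\Phi(a,b)|=O\big(\kappa^in^{-5/6}+(\kappa\gamma)^i\big).$$
Take $i=\lfloor\ln n/(12\ln\kappa)\rfloor$ and $\gamma\le\kappa^{-10}$. Both terms are then $O(n^{-3/4})$. $\square$

## D Proof of Theorem 4.3

The factor $K_2$ supplies a swap. Singular values multiply under tensor products, and $2r\sqrt k\le k$, so $\sigma=k$. Let $Y$ have $y$ vertices, so that $n=2(r+1)y$, and put $j=\lfloor y/k\rfloor$.

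The coordinate in $K_{r+1}$ divides $G$ into layers $0,\dots,r$. Each layer is an independent set, and we identify it with the vertex set of $K_2\times Y$. Let $W=W(X)$ be the projection to $K_2\times Y$ of the part of $X$ outside layer $0$. This part blocks exactly the vertices $N(W)$ in layer $0$.

If $W'$ is a nonempty subset of one side of $K_2\times Y$ with $|W'|\le j$, then Cauchy–Schwarz and the spectral assumption give Tanner's bound
$$|N(W')|\ge\frac{k^2|W'|^2}{4k|W'|+k^2|W'|^2/y}\ge\frac{k|W'|}5.$$
We use $r\le k/10$, $\ln(1+\lambda)\ge\lambda/2$, and $k\lambda\ge100\ln r$. For large $y$,
$$\frac{\pi_\lambda(|W|=j)}{\pi_\lambda(W=\emptyset)}\le\binom{2y}j\big((1+\lambda)^r-1\big)^j(1+\lambda)^{-kj/5}\le\big(3er\,k\lambda\,e^{-k\lambda/20}\big)^j\le2^{-j}.$$

Let $\pi'$ be $\pi_\lambda$ conditioned on $|W|<j$. One step of $P'$ changes $|W|$ by at most one. By reversibility, $\pi'P'$ is within total variation distance $2^{-j}$ of $\pi'$. Hence $\pi'P'^i$ is within $i2^{-j}$ of $\pi'$.

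Consider the invariant event $\mathcal A=\{|X|\ge n\lambda/20\}$. Under $\pi'$ we have $\mathbf E|X|\le2y\lambda+rj\le n\lambda/100$, so $\pi'(\mathcal A)\le1/5$. On the other hand, the subsets of $L$ alone have total weight $(1+\lambda)^{n/2}$, so
$$1-\pi_\lambda(\mathcal A)\le8^{n\lambda/20}(1+\lambda/8)^n(1+\lambda)^{-n/2}\le e^{-n\lambda/50}.$$
Since $P^i=P'^i\Pi$, the orbital chain started from $\pi'$ gives $\mathcal A$ probability at most $3/10$ at all times $i\le2^j/10$. Therefore $\tau(1/4)\ge2^j/10=e^{\Omega(n)}$. $\square$
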